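\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bgam}{\boldsymbol{\gamma}}

\title{\LARGE\bf A short proof for the mean-field Belavkin equation:\\
well-posedness, and propagation of chaos under perfect measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chalal, Amini and Guo \cite{CAG} showed that the finite-dimensional mean-field Belavkin equation with Lipschitz feedback is well posed, and bounded its deviation from the $N$-particle filter when the measurement is perfect. We give a short, self-contained proof of their theorem. Well-posedness comes from a cutoff that preserves the form of the equation. The deviation bound comes from the Cauchy--Schwarz inequality, one completed square and one variance estimate. For perfect measurement and a product initial state, pure or mixed, the proof gives the error term $1/N$ in place of $1/\sqrt N$, with an explicit constant that does not involve the dimension.

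\textit{Keywords:} Quantum filtering, Feedback control, Mean-field Belavkin equation, Propagation of chaos.
\end{abstract}

\section{Introduction}

For classical diffusions with Lipschitz coefficients, the mean-field (MF) limit has a very short proof \cite{Sznitman}. Each particle is paired with a copy of the limiting process driven by the same noise. The copies are independent, so their empirical field has variance of order $1/N$, and Gronwall's inequality concludes.

For continuously observed quantum particles two obstacles appear. Entanglement prevents the one-particle states from obeying a closed system, and the measurement acts on the state nonlinearly. Kolokoltsov \cite{Kgames,Klln} overcame both for pure states by means of Pickl's functional \cite{Pickl}. Chalal, Amini and Guo \cite[Theorem 1]{CAG} extended his estimate to mixed states, and established well-posedness of the MF equation for every detector efficiency. Their proof takes the interaction estimate from \cite{Kgames}, part of the measurement estimate from \cite{Klln}, and the solvability of the equation with frozen mean field from \cite{MvH}. To these it adds a fixed-point argument and a trace inequality proved entry by entry.

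Several works have appeared since. Infinite-dimensional systems are treated in \cite{dBGH} and in the survey \cite{Ksurvey}. For systems without feedback, Guo \cite{Guo} proves convergence in trace norm for mixed states and all efficiencies, by a reduction to Kolokoltsov's estimate and by relative entropy. Also without feedback, and for pure product data, Kar \cite{Kar} obtains a mean-square error of order $1/N$ on the way to a central limit theorem. He uses a system of differential inequalities indexed by sets of particles.

Our aim is a proof of \cite[Theorem 1]{CAG} that stays close to the classical one and uses only linear algebra and basic It\^o calculus. It rests on three simplifications.
\begin{itemize}
\item We cut off the Hamiltonian and the measurement operator. The result is globally Lipschitz and is still a Belavkin equation, so there is no separate fixed point for the mean field and no localization.
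\item The measurement contribution is written exactly as a nonnegative term plus a product of two small factors (Lemma \ref{lem:meas}). This replaces both \cite[Lemma 1]{CAG} and \cite[Lemma 1]{Klln}. It needs no basis, no purity and no self-adjointness of the measurement operator.
\item We apply Cauchy--Schwarz to the interaction before expanding it. A single variance remains, and convexity reduces its estimate to pure reference states (Lemma \ref{lem:int}).
\end{itemize}
The framework is not ours. The functional, and the exchange of two projectors in Lemma \ref{lem:int}, come from Pickl's method \cite{Pickl,KP}. The comparison with independent filters, followed by the classical law of large numbers, is Kolokoltsov's. Deducing positivity from a linear equation is standard in quantum filtering \cite{MvH,BG}.

\subsection{Preliminaries}

Let $\Hs=\mathbb C^d$. A \emph{state} is a positive semidefinite matrix of trace one, and $S_d$ is the set of states on $\Hs$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm, and identify scalars with multiples of $I$. If $B$ acts on $\Hs$ and $O$ on $\Hs\otimes\Hs$, then $\mathbf B_j$ and $\mathbf O_{jk}$ are their copies acting on the indicated factors of $\Hs^{\otimes N}$.

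A state $x$, of any size, defines the semi-inner product $\langle B,C\rangle_x:=\tr(B^\dag Cx)$. Its seminorm satisfies $\|BC\|_x\le\|B\|\,\|C\|_x$ and $\|B\|_x\le\|B\|$. Let $0\le y\le I$ and $\delta:=1-\tr(xy)$. Since $(I-y)^2\le I-y$, we have $\|I-y\|_x\le\sqrt\delta$, and Cauchy--Schwarz gives, for every matrix $B$,
\begin{equation}\label{cs}
\big|\tr\big((I-y)Bx\big)\big|\le\sqrt\delta\,\|B\|_x .
\end{equation}
For Hermitian $B$ one has
\[
\tr(B[x,y])=-2\iu\operatorname{Im}\tr\big((I-y)Bx\big),\qquad
\tr\big(B(x-y)\big)=\tr\big((I-y)Bx\big)-\overline{\tr\big((I-x)By\big)} .
\]
Hence \eqref{cs} implies
\begin{align}
|\tr(B[x,y])|&\le2\sqrt\delta\,\|B\|_x &&\text{if } B=B^\dag,\label{comm}\\
\|x-y\|_1&\le2\sqrt\delta &&\text{if $y$ is also a state.}\label{dist}
\end{align}
The last bound is a weak form of the Fuchs--van de Graaf inequality \cite{FvdG}.

\section{Quantum filters with feedback}

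For a measurement operator $L$, not necessarily Hermitian, put
\[
\Dc_L(x):=LxL^\dag-\tfrac12\{L^\dag L,x\},\qquad
\Gc_L(x):=Lx+xL^\dag-\tr\big((L+L^\dag)x\big)\,x .
\]
Both equations studied below are cases of the Belavkin equation with finitely many channels,
\begin{equation}\label{gen}
\dd x_t=\Big(-\iu\big[F(x_t,\E[x_t]),x_t\big]+\sum_k\Dc_{L_k}(x_t)\Big)\dd t+\sqrt\eta\sum_k\Gc_{L_k}(x_t)\,\dd W^k_t .
\end{equation}
Here $x_0$ is a given state, the $W^k$ are independent Brownian motions, and $\eta\in(0,1]$ is the efficiency. The Hamiltonian $F$ is a Lipschitz function of two states with Hermitian values. As $F$ is defined only on states, a \emph{solution} means a continuous, adapted, state-valued process satisfying \eqref{gen}. The equation is \emph{well posed} if a solution exists, is pathwise unique, and is adapted to the driving Brownian motions.

\section{The particle system and its mean-field limit}

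\subsection{The controlled $N$-particle filter}

Fix Hermitian matrices $H,\hat H$ and an arbitrary matrix $L$ on $\Hs$, a feedback law $u:S_d\to\mathbb R$, and $\rho_0\in S_d$. The interaction $A$ is a Hermitian operator on $\Hs\otimes\Hs$ that commutes with the exchange of the factors. The state of the $N$ particles solves
\begin{equation}\label{particles}
\dd\brho^N_t=\Big(-\iu[\mathbf H^N_t,\brho^N_t]+\sum_{j=1}^N\Dc_{\mathbf L_j}(\brho^N_t)\Big)\dd t+\sqrt\eta\sum_{j=1}^N\Gc_{\mathbf L_j}(\brho^N_t)\,\dd W^j_t,\qquad\brho^N_0=\rho_0^{\otimes N},
\end{equation}
where
\[
\mathbf H^N_t:=\sum_j\big(\mathbf H_j+u(\rho^j_t)\hat{\mathbf H}_j\big)+\frac1N\sum_{j<k}\mathbf A_{jk}
\]
and $\rho^j_t$ is the marginal of $\brho^N_t$ on factor $j$. The marginal on the first $n$ factors is written $\rho^{1:n}_t$.

\subsection{The limiting filter}

The field created by a particle in the state $m$ is the partial trace $A^m:=\tr_2\big(A(I\otimes m)\big)$. Since $v^\dag A^mv=\tr\big(A(vv^\dag\otimes m)\big)$ for $v\in\Hs$, this matrix is Hermitian and $\|A^m\|\le\|A\|$. The MF Belavkin equation is
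\begin{equation}\label{mf}
\dd\gamma_t=\Big(-\iu\big[H+u(\gamma_t)\hat H+A^{m_t},\gamma_t\big]+\Dc_L(\gamma_t)\Big)\dd t+\sqrt\eta\,\Gc_L(\gamma_t)\,\dd W_t,\qquad m_t=\E[\gamma_t],\quad\gamma_0=\rho_0 .
\end{equation}

\section{Main result}

Let $\gamma^j$ be the solution of \eqref{mf} driven by $W^j$, and let $\bgam^j_t$ denote $\gamma^j_t$ acting on factor $j$. Pickl's functional is
\[
\alpha_{N,j}(t):=1-\tr(\gamma^j_t\rho^j_t)=1-\tr(\bgam^j_t\brho^N_t).
\]
Its initial value is $\alpha_N(0):=1-\tr(\rho_0^2)$ for every $j$.

\begin{theorem}[well-posedness and propagation of chaos]\label{thm}
Let $T>0$, and suppose that $|u(\rho)-u(\rho')|\le\kappa\|\rho-\rho'\|_1$ on $S_d$. For every $\eta\in(0,1]$, equations \eqref{particles} and \eqref{mf} are well posed on $[0,T]$. In particular $\gamma_t\in S_d$.

If $\eta=1$, then for all $j,n\le N$ and $t\le T$,
\begin{align}
\E[\alpha_{N,j}(t)]&\le e^{ct}\Big(\alpha_N(0)+\frac1N\Big),\qquad c:=11\|A\|+4\kappa\|\hat H\|+8\|L\|^2,\label{main}\\
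\E\big\|\rho^{1:n}_t-\gamma^1_t\otimes\cdots\otimes\gamma^n_t\big\|_1^2&\le4n\,e^{ct}\Big(\alpha_N(0)+\frac1N\Big).\label{marg}
\end{align}
Thus, for $\eta=1$, chaos propagates if $\rho_0$ is pure, or depends on $N$ and becomes pure as $N\to\infty$.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 1]{CAG}, because $1/N\le1/\sqrt N$ and all matrix norms are equivalent. The dependence of $c$ on $\kappa$ is not displayed in the statement of that theorem, but it is present in its proof. Section \ref{sec:kappa} shows that it cannot be avoided.
\end{remark}

\begin{IEEEproof}

\textit{a) Well-posedness.} We treat \eqref{gen}. In the Euclidean space of Hermitian matrices, let $\pi$ be the nearest-point projection onto the compact convex set $S$ of states; it is $1$-Lipschitz. Let $\chi$ be a real, compactly supported Lipschitz function equal to $1$ on $S$. Replace
\[
F(x,m)\ \text{ by }\ \chi(x)F(\pi x,\pi m),\qquad L_k\ \text{ by }\ \chi(x)L_k .
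\]
The coefficients of \eqref{gen} are now bounded and globally Lipschitz in $(x,m)$. Since $|\E[x]-\E[x']|^2\le\E|x-x'|^2$, the usual Picard iteration gives a unique Hermitian-valued solution $x$, adapted to the Brownian motions. Nothing was changed on $S$, so it suffices to show that $x$ stays in $S$.

For the rest of this step, $F$ and $L_k$ denote the modified operators evaluated along $x$. Set
\[
a_k:=\tr\big((L_k+L_k^\dag)x\big),\qquad
M_k:=\sqrt\eta\Big(L_k-\frac{a_k}2\Big),\qquad
J:=-\iu F-\frac12\sum_k\Big(L_k^\dag L_k-\eta a_kL_k+\frac{\eta a_k^2}4\Big).
\]
These are bounded, continuous, adapted processes. Taking the trace in \eqref{gen} gives $\dd(1-\tr x)=-\sqrt\eta\,(1-\tr x)\sum_ka_k\,\dd W^k$, so $\tr x\equiv1$. Moreover, \eqref{gen} says that $x$ solves the linear equation
\begin{equation}\label{lin}
\dd x=\Big(Jx+xJ^\dag+\sum_kM_kxM_k^\dag+(1-\eta)\sum_kL_kxL_k^\dag\Big)\dd t+\sum_k\big(M_kx+xM_k^\dag\big)\dd W^k .
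\end{equation}
Let $\Phi$ solve $\dd\Phi=J\Phi\,\dd t+\sum_kM_k\Phi\,\dd W^k$ with $\Phi_0=I$. It is invertible: the solution of $\dd\Psi=\Psi(\sum_kM_k^2-J)\,\dd t-\sum_k\Psi M_k\,\dd W^k$ with $\Psi_0=I$ satisfies $\dd(\Psi\Phi)=0$. Solve, path by path, the linear ordinary differential equation
\[
\dot y=(1-\eta)\sum_k(\Phi^{-1}L_k\Phi)\,y\,(\Phi^{-1}L_k\Phi)^\dag,\qquad y_0=x_0 .
\]
Its Picard iterates are positive semidefinite, hence so is $y$. By the product rule $\Phi y\Phi^\dag$ solves \eqref{lin}. Uniqueness for \eqref{lin} gives $x=\Phi y\Phi^\dag\ge0$.

\medskip
\textit{b) Propagation of chaos.} Let $\eta=1$. By part a), the processes $\gamma^1,\dots,\gamma^N$ are independent with common mean $m$. Fix $j$, omit the time variable, and write $\brho=\brho^N$, $\rho=\rho^j$, $\gamma=\gamma^j$ and $\alpha_k=\alpha_{N,k}$.

Take the partial trace $\tr_{\ne j}$ of \eqref{particles} over all factors but $j$. The drift terms that do not act on factor $j$ vanish, and we get
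\[
\dd\rho=\Big(-\iu[H+u(\rho)\hat H,\rho]-\frac\iu N\sum_{k\ne j}\tr_{\ne j}[\mathbf A_{jk},\brho]+\Dc_L(\rho)\Big)\dd t+\Gc_L(\rho)\,\dd W^j+\sum_{k\ne j}\tr_{\ne j}\Gc_{\mathbf L_k}(\brho)\,\dd W^k .
\]
The last sum has no covariation with $\gamma$, which is driven by $W^j$ alone. We split the difference between the true interaction and the mean field into a quantum and a classical fluctuation:
\[
\mathbf V:=\frac1N\sum_{k\ne j}\big(\mathbf A_{jk}-\mathbf A^{\gamma^k}_j\big),\qquad
R:=\frac1N\sum_{k\ne j}A^{\gamma^k}-A^m .
\]
By It\^o's product rule and the identity $\tr(\gamma[B,\rho])=-\tr(\rho[B,\gamma])=\tr(B[\rho,\gamma])$, the process $\alpha_j$ is the sum of a martingale and $\int P\,\dd t$, where
\begin{align}
P&=\iu\tr\big(\mathbf V[\brho,\bgam^j]\big)+\iu\tr\Big(\big(R+(u(\rho)-u(\gamma))\hat H\big)[\rho,\gamma]\Big)-Q(\gamma,\rho),\nonumber\\
Q(\gamma,\rho)&:=\tr\big(\rho\,\Dc_L(\gamma)+\gamma\,\Dc_L(\rho)+\Gc_L(\gamma)\Gc_L(\rho)\big).\label{Q}
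\end{align}
Apply \eqref{comm} to the first term of $P$ with $(x,y)=(\brho,\bgam^j)$, and to the second with $(x,y)=(\gamma,\rho)$. In both cases $\delta=\alpha_j$. By \eqref{dist}, $|u(\rho)-u(\gamma)|\le2\kappa\sqrt{\alpha_j}$, and by Lemma \ref{lem:meas} below, $-Q\le8\|L\|^2\alpha_j$. Therefore
\begin{equation}\label{P}
P\le2\sqrt{\alpha_j}\,\big(\|\mathbf V\|_{\brho}+\|R\|_\gamma\big)+\big(4\kappa\|\hat H\|+8\|L\|^2\big)\alpha_j .
\end{equation}
The two fluctuations satisfy
\begin{equation}\label{fluct}
\|\mathbf V\|_{\brho}\le\frac{4\|A\|}N\sum_{k\ne j}\sqrt{\alpha_k}+\frac{2\|A\|}{\sqrt N},\qquad
\E\|R\|_\gamma^2\le\frac{\|A\|^2}N .
\end{equation}
The first bound is Lemma \ref{lem:int} below. For the second, condition on $\gamma$ and write $NR=\sum_{k\ne j}(A^{\gamma^k}-A^m)-A^m$. This is a constant plus $N-1$ independent centered terms. The $N$ terms are thus orthogonal in mean for $\langle\cdot,\cdot\rangle_\gamma$, and each has mean square at most $\|A\|^2$, a variance being at most the second moment.

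Let $f:=\max_k\E[\alpha_k]$. Insert \eqref{fluct} in \eqref{P}, take expectations, and use Cauchy--Schwarz:
\[
\E[P]\le\big(8\|A\|+4\kappa\|\hat H\|+8\|L\|^2\big)f+6\|A\|\sqrt{f/N}\le c\Big(f+\frac1N\Big).
\]
As $j$ was arbitrary, $f(t)\le\alpha_N(0)+c\int_0^t(f(s)+1/N)\,\dd s$. Gronwall's inequality for $f+1/N$ gives \eqref{main}.

Finally, the $\bgam^k$ commute and lie between $0$ and $I$, so $I-\bgam^1\cdots\bgam^n\le\sum_{k\le n}(I-\bgam^k)$. With \eqref{dist}, this yields $\|\rho^{1:n}-\gamma^1\otimes\cdots\otimes\gamma^n\|_1^2\le4\sum_{k\le n}\alpha_k$, and \eqref{marg} follows.
\end{IEEEproof}

We now prove the two lemmas. Both are deterministic statements about matrices.

\begin{lemma}\label{lem:meas}
Let $\gamma,\rho\in S_d$, let $\alpha:=1-\tr(\gamma\rho)$, and let $L$ be any matrix. Then the quantity \eqref{Q} satisfies $Q(\gamma,\rho)\ge-8\|L\|^2\alpha$.
\end{lemma}

\begin{IEEEproof}
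Put $K:=L+L^\dag$, $a:=\tr(K\gamma)$, $b:=\tr(K\rho)$ and $M:=L-a/2$. Then
\[
\Gc_L(\gamma)=M\gamma+\gamma M^\dag,\qquad\Gc_L(\rho)=M\rho+\rho M^\dag+(a-b)\rho .
\]
By cyclicity of the trace,
\begin{align*}
\tr\big(\rho\,\Dc_L(\gamma)+\gamma\,\Dc_L(\rho)\big)&=\tr\big(L\gamma L^\dag\rho+L^\dag\gamma L\rho\big)-\tr\big(L^\dag L\{\gamma,\rho\}\big),\\
\tr\big((M\gamma+\gamma M^\dag)(M\rho+\rho M^\dag)\big)&=\tr\big(L\gamma L\rho+L^\dag\gamma L^\dag\rho\big)+\tr\big(L^\dag L\{\gamma,\rho\}\big)-a\tr\big(K\{\gamma,\rho\}\big)+a^2\tr(\gamma\rho).
\end{align*}
Adding the two lines completes a square:
\begin{equation}\label{square}
Q(\gamma,\rho)=\tr\big((K-a)\gamma(K-a)\rho\big)+(a-b)\tr\big(\rho\,\Gc_L(\gamma)\big).
\end{equation}
The first term is the trace of a product of two positive semidefinite matrices, so it is nonnegative. By \eqref{dist}, $|a-b|\le4\|L\|\sqrt\alpha$. Since $\tr\Gc_L(\gamma)=0$ and $\|M\|_\gamma^2=\|L\|_\gamma^2-a^2/4\le\|L\|^2$, inequality \eqref{cs} gives
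\[
\big|\tr\big(\rho\,\Gc_L(\gamma)\big)\big|=2\big|\operatorname{Re}\tr\big((I-\rho)M\gamma\big)\big|\le2\|L\|\sqrt\alpha .
\]
Multiplying the last two bounds proves the lemma.
\end{IEEEproof}

For $\gamma=\rho$, identity \eqref{square} reduces to the known fact that perfect measurement does not decrease the mean purity; see \cite{BG}, and \cite{MK} for discrete time.

\begin{lemma}\label{lem:int}
Fix $j$. Let $\brho$ be a state on $\Hs^{\otimes N}$, and for $k\ne j$ let $\gamma^k\in S_d$, $\alpha_k:=1-\tr(\bgam^k\brho)$ and $Y_k:=\mathbf A_{jk}-\mathbf A^{\gamma^k}_j$. Then
\[
\Big\|\sum_{k\ne j}Y_k\Big\|_{\brho}\le2\|A\|\big(2s+\sqrt N\big),\qquad s:=\sum_{k\ne j}\sqrt{\alpha_k}.
\]
\end{lemma}

\begin{IEEEproof}
Both $Y_k$ and $\alpha_k$ are affine in $\gamma^k$. The left side is therefore convex in each $\gamma^k$ and the right side is concave, so we may assume that every $\gamma^k$ has rank one. Then $p_k:=\bgam^k$ and $q_k:=I-p_k$ are projectors, and
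\[
\|q_k\|_{\brho}=\sqrt{\alpha_k},\qquad\|Y_k\|\le2\|A\|,\qquad p_kY_kp_k=0,
\]
the last because $p_k\mathbf A_{jk}p_k=\mathbf A_j^{\gamma^k}p_k$. Write $Y_k=Y_kq_k+Z_k$, where $Z_k:=Y_kp_k$ satisfies $Z_k=q_kZ_k$. The triangle inequality gives $\|\sum_kY_kq_k\|_{\brho}\le2\|A\|s$.

For distinct $k,l\ne j$, the projector $q_l$ commutes with $q_k$ and $Z_k$. Hence $Z_k^\dag Z_l=Z_k^\dag q_kq_lZ_l=q_lZ_k^\dag Z_lq_k$, and
\[
|\langle Z_k,Z_l\rangle_{\brho}|=|\langle Z_kq_l,Z_lq_k\rangle_{\brho}|\le4\|A\|^2\sqrt{\alpha_k\alpha_l}.
\]
Each diagonal term is at most $4\|A\|^2$. Thus $\|\sum_kZ_k\|_{\brho}\le2\|A\|\sqrt{s^2+N}\le2\|A\|(s+\sqrt N)$, and the lemma follows.
\end{IEEEproof}

\section{An application and an example}

The proof of Theorem \ref{thm} is complete. This section comments on two features of its statement.

\subsection{Mixed initial states}

For a fixed mixed $\rho_0$, the right side of \eqref{marg} does not tend to zero. Guo \cite[Section 3.2]{Guo} removes this obstruction, in the uncontrolled case, by enlarging the one-particle space. His device also works with feedback, so no purification assumption is needed for convergence in trace norm.

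\begin{corollary}
Let $u$ be as in Theorem \ref{thm} and $\eta=1$. For every $\rho_0\in S_d$, $n\le N$ and $t\le T$,
\[
\E\big\|\rho^{1:n}_t-\gamma^1_t\otimes\cdots\otimes\gamma^n_t\big\|_1^2\le\frac{4n\,e^{ct}}N .
\]
\end{corollary}

\begin{IEEEproof}
Attach an auxiliary copy of $\Hs$ to each particle, and let $\tau$ be the partial trace over that copy. If $\rho_0=\sum_r\lambda_re_re_r^\dag$ is a spectral decomposition, the projector $\tilde\rho_0$ onto $\sum_r\sqrt{\lambda_r}\,e_r\otimes e_r$ is pure and $\tau\tilde\rho_0=\rho_0$. Extend $H,\hat H,L,A$ by the identity on the auxiliary copies, and use the feedback $u\circ\tau$. The operator norms are unchanged, and $u\circ\tau$ is $\kappa$-Lipschitz because partial traces contract the trace norm. The enlarged system started from $\tilde\rho_0$ thus satisfies \eqref{marg} with the same $c$ and with $\alpha_N(0)=0$.

Its coefficients act trivially on the auxiliary copies, and depend on the states only through their marginals on the original factors. Tracing out the auxiliary copies therefore gives solutions of \eqref{particles} and \eqref{mf}, which by uniqueness are $\brho^N$ and the $\gamma^j$. Contraction of the trace norm concludes.
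\end{IEEEproof}

\subsection{The constant must depend on $\kappa$}\label{sec:kappa}

Take $N\ge2$ qubits with $H=L=0$, $\hat H=\sigma_x$, $A=\sigma_x\otimes\sigma_x$, $\rho_0=(I+\sigma_z)/2$ and $u(\rho)=\min\{1,\kappa(1-\tr(\rho_0\rho))\}$. Then $A^{\rho_0}=0$ and $u(\rho_0)=0$, so $\gamma^j\equiv\rho_0$. All terms of $\mathbf H^N_t$ commute. Qubit $j$ is rotated about the $x$-axis by the angle $2\theta_t+(2t/N)\sum_{k\ne j}(\boldsymbol\sigma_x)_k$, where $\theta_t:=\int_0^tu(\rho^j_s)\,\dd s$. In the initial state the $(\boldsymbol\sigma_x)_k$ are independent uniform signs. Hence, for $0<t\le\pi/4$,
\[
\alpha_{N,j}(t)=\tfrac12\big(1-\cos^{N-1}(2t/N)\cos2\theta_t\big)\ge\tfrac12\big(1-\cos^{N-1}(2t/N)\big)>0 .
\]
Let $\kappa\to\infty$ with $N$ fixed. Then $u(\rho^j_t)=\min\{1,\kappa\alpha_{N,j}(t)\}\to1$ on this interval, so $\theta_{\pi/4}\to\pi/4$ and $\alpha_{N,j}(\pi/4)\to1/2$. Since $\alpha_N(0)=0$ and $N$ is arbitrary, no bound $e^{ct}(\alpha_N(0)+1/\sqrt N)$ can hold with $c$ independent of $\kappa$, even for $|u|\le1$.

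\section{Conclusions}

The theorem of Chalal, Amini and Guo follows from a cutoff, the Cauchy--Schwarz inequality \eqref{cs}, the identity \eqref{square} and the variance bound of Lemma \ref{lem:int}. As in \cite{CAG}, well-posedness holds for every efficiency, while the deviation bound is proved for $\eta=1$. Perfect measurement enters only in completing the square \eqref{square}. For $\eta<1$ without feedback, propagation of chaos is proved in \cite{Guo}. It would be interesting to reach that regime, with feedback, by an equally short argument.

\end{document}
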